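# Softmax Attention Needs Doubly Exponential Dimension to Imitate One Sinkhorn Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can relate two texts by encoding them separately and normalizing the inner products of their queries and keys. Softmax and Sinkhorn normalization both give universal approximators, so universality cannot tell them apart. We show that the query–key dimension does. Our target is a single Sinkhorn layer with affinity $\beta\langle x,y\rangle$ on the unit ball of $\mathbb R^d$, a block of dimension $d$. Already for $\beta$ polynomial in $d$, a softmax block that approximates it within a small absolute constant in Wasserstein distance needs dimension $2^{2^{\Omega(\sqrt d)}}$. For fixed large $d$ and error $1/\beta$, the required dimension is $\exp(\beta^{\Theta(d)})$, and the same law governs unregularized optimal transport. The lower bounds are unconditional and allow arbitrary encoders, unbounded logits and infinite precision.

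## 1 Introduction

An attention matrix records how the tokens of one text relate to those of another. With softmax, each token distributes its attention without regard to what the others do. With Sinkhorn normalization, tokens compete, because each key can receive only a prescribed amount of attention.

Fraiman (2026) proved universal approximation theorems for both mechanisms. Sinkhorn blocks approximate every continuous rule that assigns a coupling to a pair of texts, and softmax blocks approximate every continuous rule that assigns a conditional distribution. But a coupling determines a conditional distribution, so the second theorem also covers the targets of the first. In principle, good enough encoders can anticipate the competition between tokens and make the Sinkhorn layer unnecessary.

We measure the price of doing so. It is doubly exponential in the token dimension, even when the Sinkhorn layer acts on the raw tokens and only constant accuracy is requested. Additional depth or width in the encoders does not lower it.

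Section 3 poses the question and Section 4 fixes the model. Section 5 states the results and Section 6 explains the argument. The appendices contain complete proofs.

## 2 Related Work

**Expressivity of attention.** Furuya et al. (2025) proved that Transformer encoders are universal on probability measures. Fraiman (2026) passed from encoders to relations and left complexity bounds as the main open direction. Sanford et al. (2023) and Amsel et al. (2024) give size and rank lower bounds for attention on other tasks.

The closest lower bounds concern retrieval. Jayaram (2026) and Jayaram et al. (2026) bound the dimension needed to approximate multi-vector similarities by inner products. At constant accuracy that dimension is polynomial in the number of tokens. Agarwal et al. (2026) obtain an exponential separation for preserving a relevance ordering exactly. We know of no earlier dimension separation between the two normalizations.

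**Optimal transport in attention.** Sinkhorn normalization (Cuturi, 2013) is used in place of softmax by Sander et al. (2022). Daneshmand (2024) and Cole et al. (2026) construct Transformers that solve transport problems. Amortized methods learn to predict transport potentials (Amos et al., 2023; Truong and Nguyen, 2026). Our results limit such prediction when the two marginals are encoded separately.

**Lower-bound techniques.** Our sign-rank lemma follows the approach of Forster (2002), Sherstov (2011) and Razborov and Sherstov (2010), with a gadget of Lee and Zhang (2010) and gap amplification as in Bouland et al. (2017). We also use moment matching (Wu and Yang, 2019), polynomial designs (Nisan and Wigderson, 1994; Hartman and Raz, 2003), random routing (Valiant and Brebner, 1981) and a rational-function device in the spirit of Beigel et al. (1995).

Our treatment of random lifts adapts the polynomial method of Aaronson and Shi (2004), Ambainis et al. (2011) and Chen et al. (2024); see also Kayal et al. (2026). Layered hard instances for matching appear in Behnezhad et al. (2023).

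## 3 Problem Statement

We use the Contextual Transformer Block of Fraiman (2026). One encoder turns the first text into queries in $\mathbb R^r$, another turns the second into keys in $\mathbb R^r$, and their inner products are normalized. The texts interact only in this last step, so $r$ is the resource to count.

*How large must $r$ be for a softmax block to reproduce one Sinkhorn layer?*

Two features make the question difficult. The target is a single explicit map, so counting a large class of targets gives nothing. Also, the Wasserstein error is an average, which lets the block be arbitrarily wrong on a fraction of the tokens of every input.

## 4 Measure-Theoretic Framework

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. A text is identified with its empirical measure in $\mathcal P(\mathbb B)$, and $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. The distance $W_1$ on $\mathcal P(\mathbb B\times\mathbb B)$ uses the metric $|x-x'|+|y-y'|$.

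### 4.1 Encoders

An *encoder of dimension $r$* is any map $Q:\mathcal P(\mathbb B)\times\mathbb B\to\mathbb R^r$ such that each $Q(\mu,\cdot)$ is bounded and Borel. This includes Transformer encoders of every size. Conversely, every continuous encoder is a uniform limit of Transformer encoders (Furuya et al., 2025).

### 4.2 Normalization Layer

The *softmax block* with encoders $Q,K$ outputs the joint measure
$$
\mathcal T(\mu,\nu)(dx,dy)=\frac{e^{\langle Q(\mu,x),K(\nu,y)\rangle}}{\int e^{\langle Q(\mu,x),K(\nu,y')\rangle}\,\nu(dy')}\;\mu(dx)\,\nu(dy).
$$
The *Sinkhorn layer* at inverse temperature $\beta\ge1$ outputs
$$
S_\beta(\mu,\nu)=\operatorname*{argmax}_{\pi\in\Pi(\mu,\nu)}\ \beta\int\langle x,y\rangle\,d\pi-\mathrm{KL}(\pi\,\|\,\mu\otimes\nu).
$$
This is the Sinkhorn block of dimension $d$ with queries $\beta x$ and keys $y$.

### 4.3 Simulation Dimension

**Definition 4.1.** $R_d(\beta,\varepsilon)$ is the least dimension of a softmax block with $W_1(\mathcal T(\mu,\nu),S_\beta(\mu,\nu))\le\varepsilon$ for all $\mu,\nu$.

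**Definition 4.2.** A coupling is *$\varepsilon$-optimal* if $\int\langle x,y\rangle\,d\pi$ is within $\varepsilon$ of its maximum over $\Pi(\mu,\nu)$. The number $R_d^{\rm OT}(\varepsilon)$ is the least dimension of a softmax block whose output is always within $W_1$-distance $\varepsilon$ of some $\varepsilon$-optimal coupling.

## 5 Main Theorems

There are absolute constants $c,C,\varepsilon_0,d_0>0$ for which the following statements hold. Throughout, $d\ge d_0$, $0<\varepsilon\le\varepsilon_0$ and
$$
\kappa=\min\{\beta,\varepsilon^{-d}\}.
$$

**Theorem 5.1 (Separation at constant accuracy).** *If $\beta\ge d^C$, then*
$$
R_d(\beta,\varepsilon)\ \ge\ \exp\big(\kappa^{c\sqrt d}\big).
$$
*In particular, $R_d(d^C,\varepsilon_0)\ge 2^{2^{c\sqrt d}}$.*

**Theorem 5.2 (Matching bounds in fixed dimension).** *If $\kappa$ exceeds a constant depending only on $d$, then*
$$
\exp\big(\kappa^{cd}\big)\ \le\ R_d(\beta,\varepsilon)\ \le\ \exp\big((C\beta/\varepsilon^2)^{d+1}\big).
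$$
*The upper bound holds for every $\kappa$ and is achieved with Transformer encoders. In particular, $R_d(\beta,\varepsilon)=\exp(\beta^{\Theta(d)})$ for large $\beta$ and $\beta^{-1}\le\varepsilon\le\beta^{-1/d}$.*

The difficulty persists if the block may choose any nearly optimal plan.

**Corollary 5.3 (Optimal transport).** *$R_d^{\rm OT}(\varepsilon)=\exp(\varepsilon^{-\Theta(d)})$ as $\varepsilon\to0$, with absolute implied constants.*

The argument also applies to richer decoders, with one exponential fewer.

**Corollary 5.4 (Many heads and cross-attention layers).** *Suppose a model computes a $B$-bit state from $(\mu,x)$, and assigns to $x$ a distribution on $\operatorname{supp}\nu$ that is an arbitrary function of this state and of $\nu$. If the resulting joint measure is always within $\varepsilon$ of $S_\beta(\mu,\nu)$, then $B\ge\kappa^{c\sqrt d}$ under the hypothesis of Theorem 5.1, and $B\ge\kappa^{cd}$ under that of Theorem 5.2.*

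This covers every stack of multi-head cross-attention and tokenwise layers placed after the encoders, with $B$ equal to width times precision.

## 6 Proof Sketch and Results Overview

For the upper bound, the keys tabulate the Sinkhorn potential for every $\mu$ in a net, and the queries select from the table (Appendix A). The lower bounds have four steps.

*First*, we build a matching problem, called a gate, with two input distributions. They look identical on any fewer than $t$ inputs, yet their matching sizes differ by a fixed fraction $\gamma$ of all inputs. The key point is that $\gamma$ stays constant as $t$ grows (Lemma D.2).

*Second*, we stack $D$ levels of gates. The order of indistinguishability becomes $t^D$, while the signal falls only to $\gamma^D$. Stacking along a tree fits in dimension $d$ with $t=2^{\Theta(\sqrt d)}$. Stacking along a hidden random graph permits $t=2^{\Theta(d)}$ (Appendix E).

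*Third*, we write the resulting flow network as a transport problem in which each input bit is shared between the two texts. The signal is sent through a chain that holds at least half of the mass. Each chain token then divides its attention between two keys in the ratio $2:1$ or $1:2$, according to the signal (Appendix C).

*Finally*, an accurate softmax block must get most of these ratios nearly right. A product of quadratic expressions in its logits absorbs the wrong ones, however large they are. This gives a matrix of controlled rank whose signs reveal the signal, and Lemma B.1 shows that such a matrix has exponentially large rank.

## 7 Conclusion and Future Work

Softmax blocks can approximate every continuous coupling rule, but the simplest Sinkhorn layer already costs them doubly exponential dimension. The final normalization therefore does work that separate encoders cannot efficiently take over.

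The results are asymptotic and worst-case. The constant $d_0$ is large, and the hard texts are long and repeat tokens. For continuous encoders the repetitions are immaterial, since texts with distinct tokens are dense in $\mathcal P(\mathbb B)$.

At constant accuracy we have not closed the gap between the exponents $\sqrt d$ and $d$. Models that apply self-attention after cross-attention are also outside the scope of our bounds.

## References

- S. Aaronson, Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. *J. ACM*, 2004.
- M. Agarwal, V. Agrawal, S. Basu, A. Garg, K. Shiragur. Retrieval needs multivectors: an exponential separation. arXiv:2608.21494, 2026.
- A. Ambainis, A. Childs, Y.-K. Liu. Quantum property testing for bounded-degree graphs. *RANDOM*, 2011.
- B. Amos et al. Meta optimal transport. *ICML*, 2023.
- N. Amsel, G. Yehudai, J. Bruna. On the benefits of rank in attention layers. Preprint, 2024.
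- S. Behnezhad, M. Roghani, A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. *FOCS*, 2023.
- R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *JCSS*, 1995.
- A. Bouland, L. Chen, D. Holden, J. Thaler, P. Vasudevan. On the power of statistical zero knowledge. *FOCS*, 2017.
- C.-F. Chen, J. Garza-Vargas, J. Tropp, R. van Handel. A new approach to strong convergence. Preprint, 2024.
- F. Cole, D. Wang, Y. Chen, Y. Lu, R. Lai. In-context operator learning on the space of probability measures. arXiv:2601.09979, 2026.
- M. Cuturi. Sinkhorn distances. *NeurIPS*, 2013.
- H. Daneshmand. Provable optimal transport with transformers. Preprint, 2024.
- J. Feydy et al. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
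- D. Fraiman. On the expressive power of Transformers for contextual relations. arXiv:2603.25860, 2026.
- T. Furuya, M. de Hoop, G. Peyré. Transformers are universal in-context learners. *ICLR*, 2025.
- A. Genevay, L. Chizat, F. Bach, M. Cuturi, G. Peyré. Sample complexity of Sinkhorn divergences. *AISTATS*, 2019.
- T. Hartman, R. Raz. On the distribution of the number of roots of polynomials and explicit weak designs. *Random Struct. Algorithms*, 2003.
- R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475, 2026.
- R. Jayaram, H. Lin, V. Mirrokni, D. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393, 2026.
- C. Kayal, S. Sen, D. Szabó. Near-optimal quantum query lower bounds on bipartiteness and expansion testing in the bounded-degree graph model. arXiv:2610.01752, 2026.
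- T. Lee, S. Zhang. Composition theorems in communication complexity. *ICALP*, 2010.
- N. Nisan, A. Wigderson. Hardness vs randomness. *JCSS*, 1994.
- A. Razborov, A. Sherstov. The sign-rank of AC⁰. *SIAM J. Comput.*, 2010.
- M. Sander, P. Ablin, M. Blondel, G. Peyré. Sinkformers. *AISTATS*, 2022.
- C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.
- A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
- M.-P. Truong, K. Nguyen. Amortized optimal transport from sliced potentials. arXiv:2604.15114, 2026.
- L. Valiant, G. Brebner. Universal schemes for parallel communication. *STOC*, 1981.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

---

# Appendix

The letters $c,C$ denote absolute constants that may change between lines, and $C_d$ depends only on $d$. Two laws on a Boolean cube *agree to order $T$* if every set of fewer than $T$ coordinates has the same distribution under both. We use Markov's polynomial inequality: on an interval of length $l$, a polynomial of degree $j$ satisfies $\|P'\|_\infty\le 2j^2\|P\|_\infty/l$.

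## A The Upper Bound

**Proposition A.1.** *Some softmax block with Transformer encoders and dimension at most $\exp((C\beta/\varepsilon^2)^{d+1})$ approximates $S_\beta$ within $\varepsilon$.*

*Proof.* For $g\in C(\mathbb B)$, let $\pi_g$ be the softmax output with logits $\beta\langle x,y\rangle+g(y)$. Then $S_\beta(\mu,\nu)=\pi_{g_{\mu,\nu}}$, where $g_{\mu,\nu}$ is the Sinkhorn potential normalized to vanish at $0$. This potential depends continuously on $(\mu,\nu)$ in the uniform norm (Feydy et al., 2019). Put
$$
\mathcal J_{\mu,\nu}(g)=\int\log\Big(\int e^{\beta\langle x,y\rangle+g(y)}\nu(dy)\Big)\mu(dx)-\int g\,d\nu .
$$
Comparing densities gives $\mathrm{KL}(S_\beta(\mu,\nu)\|\pi_g)=\mathcal J_{\mu,\nu}(g)-\mathcal J_{\mu,\nu}(g_{\mu,\nu})$. The functional $\mathcal J$ is convex in $g$ and $\beta$-Lipschitz in $\mu$ for $W_1$.

Let $\delta=\varepsilon^2/(64\beta)$. Rounding positions and weights covers $\mathcal P(\mathbb B)$ by at most $(C/\delta)^{(C/\delta)^d}$ open $\delta$-balls with centers $\mu_j$. Take a subordinate continuous partition of unity $(\phi_j)$ and set
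$$
Q(\mu,x)=(\beta x,(\phi_j(\mu))_j),\qquad K(\nu,y)=(y,(g_{\mu_j,\nu}(y))_j).
$$
Whenever $\phi_j(\mu)>0$, the function $g_{\mu_j,\nu}$ minimizes $\mathcal J_{\mu,\nu}$ within $2\beta\delta$. By convexity, so does $\sum_j\phi_j(\mu)g_{\mu_j,\nu}$. Pinsker's inequality bounds the $W_1$ error by $4\sqrt{\beta\delta}=\varepsilon/2$.

Both encoders are continuous, and a uniform logit error $u$ changes the output density by a factor of at most $e^{2u}$. Sufficiently accurate Transformer encoders therefore keep the error below $\varepsilon$. ∎

## B A Sign-Rank Lemma

For $a,b\in\mathbb Z_4^N$, define $z(a,b)\in\{0,1\}^N$ by $z_e=\mathbf 1[a_e-b_e\in\{0,1\}]$. A matrix $M(a,b)$ *sign-represents* $f:\{0,1\}^N\to[0,1]$ if it is positive where $f(z(a,b))=1$ and negative where $f(z(a,b))=0$.

For a law $\mathcal D$, let $\mathcal D^\lambda$ be obtained by independently keeping each bit with probability $\lambda$ and otherwise resampling it uniformly.

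**Lemma B.1.** *Let $0<\delta\le1$, and let $\mathcal D_0,\mathcal D_1$ agree to order $T$. Assume that each of the following fails with probability at most $e^{-T}$:*

1. *$f=s$ under $\mathcal D_s^\lambda$, for each $s\in\{0,1\}$ and each $\lambda\in[1-\delta,1]$;*
2. *$f=s_*$ under the uniform law, for some fixed $s_*\in\{0,1\}$.*

*Then every matrix that sign-represents $f$ has rank $\rho$ with $\log\rho\ge c\delta T-C$.*

*Proof.* **Step 1: Normalization.** Write $M(a,b)=\langle u_a,v_b\rangle$ in $\mathbb R^\rho$. A small perturbation preserves the required signs, puts the $u_a$ in general position and makes the $v_b$ nonzero.

Forster's theorem states that at least $\rho$ vectors in general position in $\mathbb R^\rho$ can be turned, by an invertible linear map followed by normalization, into unit vectors with $\mathbb E_a u_au_a^\top=I/\rho$. Apply the inverse transpose to the $v_b$ and normalize them too. Now $|M|\le1$ and $\mathbb E|M|\ge\mathbb EM^2=1/\rho$. Assumption 2 gives
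$$
|\mathbb EM|\ge1/\rho-2e^{-T}.\tag{1}
$$

**Step 2: Fourier decay.** Let $p(z)=\mathbb E[M\mid z(a,b)=z]$ and $\chi_S(z)=\prod_{e\in S}(2z_e-1)$. We have
$$
2z_e-1=2^{-1/2}\big(e^{-i\pi/4}\,i^{a_e-b_e}+e^{i\pi/4}\,i^{b_e-a_e}\big).
$$
Hence $2^{|S|/2}|\hat p(S)|\le\sum_\xi|\mathbb E_au_ai^{\xi\cdot a}|\,|\mathbb E_bv_bi^{-\xi\cdot b}|$, where $\xi\in\{0,\pm1\}^N$ ranges over vectors with support $S$. The Cauchy–Schwarz and Bessel inequalities yield $\sum_S2^{|S|/2}|\hat p(S)|\le1$.

**Step 3: Propagation of smallness.** The polynomials
$$
h_s(\lambda)=\sum_S\hat p(S)\,\lambda^{|S|}\,\mathbb E_{\mathcal D_s}\chi_S
$$
are bounded by $1$ on the disc $|\lambda|\le\sqrt2$, and they differ by at most $2\cdot2^{-T/2}$ on $[0,1]$. There $h_s(\lambda)=\mathbb E_{\mathcal D_s^\lambda}\,p$. By assumption 1, $h_1\ge-e^{-T}$ and $h_0\le e^{-T}$ on $[1-\delta,1]$. Thus $|h_1|\le3\cdot2^{-T/2}$ on that interval.

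Every nonnegative superharmonic function $u$ on the open disc of radius $\sqrt2$ satisfies $\int_{-1}^1u\le Cu(0)$. By the Riesz representation it suffices to check this for Poisson and Green kernels. For poles of modulus above $1.2$ it follows from Harnack's inequality. For the remaining poles, the integral is bounded above and the value at $0$ is bounded below.

Taking $u=-\log|h_1|$ gives $|\mathbb EM|=|h_1(0)|\le Ce^{-c\delta T}$, which is trivial if $h_1(0)=0$. Combine this with (1). ∎

## C From Flow Networks to Attention

**Definition C.1.** A *network* is a finite loopless directed graph with positive integer node capacities, a set of entries, a set of exits, and $N$ distinguished arcs called *switches*. The endpoints of the switches are all distinct and have capacity $1$. A switch is the only arc leaving its tail.

For $z\in\{0,1\}^N$, let $\Phi(z)$ be the maximum flow from entries to exits when switch $e$ is present exactly if $z_e=1$. The *mass* $\mathfrak m$ is the sum of the capacities. Thus $0\le\Phi\le\mathfrak m$, and flipping one bit changes $\Phi$ by at most $1$.

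The network is *$(T,\Gamma)$-hard* if there are two laws that agree to order $T$ under which the means of $\Phi$ differ by at least $\Gamma\mathfrak m$.

For $\Lambda\ge2$, it is *$\Lambda$-embedded* if it has at most $\Lambda^d$ nodes and there are vectors $\xi_v,\eta_v\in\mathbb R^{\lfloor d/4\rfloor}$ of norm at most $\Lambda$ with the following property. The inner product $\langle\xi_v,\eta_{v'}\rangle$ is $0$ if $v=v'$ or $v\to v'$ is an arc (switches included), and is at most $-1$ otherwise.

**Lemma C.2 (Equality tests).** *Suppose the $n$ nodes fall into at most ten classes, and for each ordered pair of classes the relation "$v=v'$ or $v\to v'$" has the form $\varphi(v)=\psi(v')$. Then the network is $Cd\,n^{C/d}$-embedded, using at most $d/10$ coordinates.*

*Proof.* Name the values of $\varphi$ and $\psi$ by positive integer vectors of length $j=\lfloor d/1000\rfloor-2$ with entries at most $\lceil(2n)^{1/j}\rceil$. The quantity
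$$
-|p-p'|^2=\langle(2p,-|p|^2,-1),(p',1,|p'|^2)\rangle
$$
is $0$ on equal names and at most $-1$ otherwise. Use a separate block of coordinates for each ordered pair of classes. ∎

**Proposition C.3 (Reduction).** *Suppose a $\Lambda$-embedded $(T,\Gamma)$-hard network exists and $\kappa\ge(d\Lambda/\Gamma)^C$. Consider a model whose output is always within $\varepsilon$ of $S_\beta(\mu,\nu)$ or of a $\beta^{-1}$-optimal coupling. If it is a softmax block of dimension $r$, then*
$$
\log(r+1)\ge c\,\Gamma^2T-C .
$$
*If it is a model as in Corollary 5.4, the same bound holds for $B$.*

*Proof.* **Step 1: A function of large sign-rank.** Put $g=\Gamma\mathfrak m$, and order the two laws so that the means satisfy $m_1-m_0\ge g$. Let $m_*$ be the mean under the uniform law. With $\delta=\Gamma/20$, noise of rate at most $\delta$ moves each mean by at most $\delta N\le g/20$.

Take $J=\lceil400T/\Gamma^2\rceil$ disjoint copies with independent inputs. From now on $\Phi$ denotes their total flow. The product laws still agree to order $T$. Under each noisy product law, and under the uniform law, Hoeffding's inequality puts $\Phi$ within $Jg/20$ of its mean except with probability $e^{-T}$.

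Set $w=\lfloor Jg/5\rfloor$. There is an integer $\theta$ such that $[\theta,\theta+w]$ lies in $[J(m_0+g/10),J(m_1-g/10)]$ and avoids $[J(m_*-g/20),J(m_*+g/20)]$. Define
$$
f=\frac{\min(\Phi,\theta+w)-\min(\Phi,\theta)}{w}.
$$
By Lemma B.1, every matrix that sign-represents $f$ satisfies
$$
\log\operatorname{rank}\ge c\,\Gamma T-C.\tag{2}
$$

**Step 2: The chain.** Add four *hub* nodes: a source of capacity $\theta+2w$, a drain of capacity $\theta$, and an outlet and a bypass of capacity $w$ each. Add *chain* nodes $c_1,\dots,c_L$ of capacity $3w$, where $L=\lceil8/\Gamma\rceil$. The new arcs go

- from the source to every entry and to the bypass;
- from every exit to the drain and to the outlet;
- from the outlet and the bypass to $c_1$, and from $c_j$ to $c_{j+1}$;
- from the drain to the source, with reward $2$, and from $c_L$ to the source, with reward $1$.

The nodes outside the chain have total capacity at most $4J\mathfrak m\le3Lw$. So the total capacity $n$ is at most $6Lw$. Hardness forces $T\le N\le\Lambda^d$, so the number $n'$ of nodes is at most $C\Lambda^{2d}/\Gamma^2$.

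**Step 3: The two texts.** Set the switches according to $z(a,b)$. We construct a score $\langle\xi_v(a),\eta_{v'}(b)\rangle$ that equals the reward on the two rewarded arcs and vanishes on all other present arcs and on the diagonal. On the remaining pairs, called *forbidden*, it is at most $-3$. Use disjoint blocks of coordinates for the following terms.

- Between nodes of the copies, take three times the given embedding, plus three times an equality test on the copy index.
- Between the tail of switch $e$ and the head of switch $e'$, add $-3\cdot\mathbf 1[a_e-b_{e'}\notin\{0,1\}]$. This takes four coordinates.
- From $c_j$ to $c_i$, take $-3(i-j)(i-j-1)$. This takes three coordinates.
- Between chain nodes and nodes of the copies, take $-3$ in both directions. This takes two coordinates.
- Use one coordinate for the row and one for the column of each hub.

The total dimension is at most $d/2$, and all norms are at most some $\Lambda'\le(d\Lambda/\Gamma)^{O(1)}$.

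Let $\sigma=1000\varepsilon$. By a volume bound, the ball of radius $1/2$ in $\mathbb R^{\lfloor d/4\rfloor}$ has a $\sigma$-separated subset containing $0$ of size at least $(2\sigma)^{-\lfloor d/4\rfloor}\ge\kappa^{1/10}\ge L+1$. Give the chain nodes distinct nonzero tags $\tau_v$ from this subset, and give all other nodes the tag $0$. Padding with zeros, put
$$
x_v=\Big(\frac{\xi_v(a)}{2\Lambda'},\tau_v,0\Big),\qquad y_v=\Big(\frac{\eta_v(b)}{2\Lambda'},0,\tau_v\Big).
$$
These points lie in $\mathbb B$, and $\langle x_v,y_{v'}\rangle$ is the score divided by $4\Lambda'^2$. The text $\mu_a$ repeats each $x_v$ as often as the capacity of $v$. The text $\nu_b$ does the same with $y_v$.

**Step 4: Nearly optimal plans reveal $f$.** Let $\pi$ be the coupling that the model approximates at $(\mu_a,\nu_b)$. Every coupling has relative entropy at most $\log n'$ with respect to $\mu_a\otimes\nu_b$, so $\pi$ is $(\log n')/\beta$-optimal in either case.

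Regard $n\pi$ as a matrix on pairs of nodes, splitting mass proportionally if tokens coincide. Its total score falls short of the maximum by at most $4\Lambda'^2n\log n'/\beta\le w/20$, by the hypothesis on $\kappa$.

The row and column sums of this matrix are the capacities, so it decomposes into weighted simple cycles and loops. Let $\zeta$ be its mass on forbidden pairs. The cycles that use such a pair have total weight at most $\zeta$. Each enters the source at most once and so earns reward at most $2$ per unit. Discard them, and let $\phi_{\rm d},\phi_{\rm o},\phi_{\rm b}$ be the remaining flows through the drain, outlet and bypass, excluding loops. The original score is at most
$$
\phi_{\rm d}+(\phi_{\rm d}+\phi_{\rm o})+\phi_{\rm b}-\zeta .
$$
The first three terms are bounded by $\min(\Phi,\theta)$, $\min(\Phi,\theta+w)$ and $w$. A single flow, completed by loops, attains all three bounds. Hence the three deficits and $\zeta$ sum to at most $w/20$.

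The remaining flow along the chain is $\phi_{\rm o}+\phi_{\rm b}$. Therefore, for every $j<L$,
$$
|n\pi(x_{c_j},y_{c_{j+1}})-(1+f)w|\le\frac w{20},\qquad |n\pi(x_{c_j},y_{c_j})-(2-f)w|\le\frac w{20}.\tag{3}
$$

**Step 5: Reading the logits.** Let $\pi'$ be the model's output. Each atom in (3) is at distance at least $\sigma$ from every other point of $\operatorname{supp}\mu_a\times\operatorname{supp}\nu_b$. A function equal to $\pm\sigma/2$ on these atoms and to $0$ on the other points is thus $1$-Lipschitz. Summing over these atoms gives
$$
\sum n|\pi-\pi'|\le2n\varepsilon/\sigma\le0.012\,Lw.\tag{4}
$$
So for all but $0.24L\le(L-1)/3$ indices $j<L$, the output $\pi'$ satisfies (3) with $w/10$ in place of $w/20$. Call these indices good. They may depend on $(a,b)$.

For a softmax block, the matrix
$$
M_j(a,b)=\log_2\frac{\pi'(x_{c_j},y_{c_{j+1}})}{\pi'(x_{c_j},y_{c_j})}
=\frac{\langle Q(\mu_a,x_{c_j}),\,K(\nu_b,y_{c_{j+1}})-K(\nu_b,y_{c_j})\rangle}{\log2}
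$$
has rank at most $r$. If $f\in\{0,1\}$ and $j$ is good, then $(2f-1)M_j\in[1/2,2]$.

The function $\psi(u)=(u^2+u+1)/(u^2-u+1)$ takes values in $[1/3,3]$ on all of $\mathbb R$. It is at least $2$ on $[1/2,2]$, and $\psi(-u)=1/\psi(u)$. Since $2^{2/3}>3^{1/3}$, the product $\prod_j\psi(M_j)$ exceeds $1$ when $f=1$ and is below $1$ when $f=0$. Consequently the entrywise expression
$$
\prod_{j<L}(M_j^2+M_j+1)-\prod_{j<L}(M_j^2-M_j+1)
$$
sign-represents $f$. Its rank is at most $(r+1)^{2L}$, and (2) gives the claim.

For a $B$-bit model, (3) and (4) show that $\sum_{j<L}\big(\pi'(x_{c_j},y_{c_{j+1}})-\pi'(x_{c_j},y_{c_j})\big)$ sign-represents $f$. Each summand depends on $a$ through only $B$ bits. The rank is thus at most $L2^B$, and (2) applies again. ∎

## D Gates and Circuits

**Lemma D.1 (Moment matching).** *Let $q\ge64$ and $\phi(\theta)=1-(1-\theta)^q$. There are probability measures $\lambda_0,\lambda_1$ on $[0,1]$ with equal moments up to degree $\sqrt q/8$, with means at most $1/q$, and with $\int\phi\,d(\lambda_1-\lambda_0)\ge1/40$.*

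*Proof.* Suppose a polynomial $P$ of degree at most $\sqrt q/8$ satisfies $|P-\phi|\le(1+q\theta)/40$ on $[0,1]$. On $[1/q,1]$, the polynomial $G(\theta)=(P(\theta)-P(0))/(q\theta)$ is then within $3/40$ of $\phi(\theta)/(q\theta)\in[0,1]$. Hence
$$
G(1/q)-G(4/q)\ge1-e^{-1}-\tfrac14-\tfrac6{40}>0.23 .
$$
Markov's inequality gives $|G'|\le3q/64$, which bounds the same difference by $9/64$. So no such $P$ exists.

By Hahn–Banach, some signed measure $\psi$ annihilates these polynomials and satisfies $\int(1+q\theta)\,d|\psi|=1$ and $\int\phi\,d\psi\ge1/40$. Its positive and negative parts have equal mass, at most $1/2$. Complete each to a probability measure with an atom at $0$. ∎

Fix $\gamma=2^{-17}$. A *gate* is a bipartite graph whose $k$ left vertices are called *ports*. For $z\in[0,1]^k$, let $F(z)$ be the maximum flow when port $i$ has supply $z_i$ and each right vertex has capacity $1$. The function $F$ is monotone and $1$-Lipschitz in $\ell_1$.

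**Lemma D.2 (The gate).** *Let $\ell\ge16$ be a power of two and $t=2^{\ell/4-3}$. There are a gate with $k\le C2^{\ell^2}$ ports, an integer $F_0\in[1,(1-\gamma)k]$, and laws $\mathcal D_0,\mathcal D_1$ on $\{0,1\}^k$ with rational probabilities that agree to order $t$, such that*
$$
\mathcal D_0\big(F\le F_0-\gamma k\big)>1-\gamma/4,\qquad \mathcal D_1\big(F\ge F_0+2\gamma k\big)>1-\gamma/4 .
$$
*Moreover, $\gamma k$ is an integer and $e^{-\gamma^2k/2}\le\gamma/4$.*

We call words in these two events *typical* for the labels $0$ and $1$, respectively.

*Proof.* **Step 1: A design.** Put $q=2^\ell$. There are at least $q$ polynomials of degree at most $\ell/4$ over $\mathbb F_\ell$. Their graphs are $\ell$-element subsets of $\mathbb F_\ell^2$ with pairwise intersections of size at most $\ell/4$.

Two random distinct polynomials agree at $j$ given points with probability at most $\ell^{-j}$. Their graphs therefore satisfy $\mathbb E\,2^{|I\cap I'|}\le(1+1/\ell)^\ell\le e$. Choose $q/256$ distinct graphs $I_i$ for which the average of $2^{|I_i\cap I_j|}$ over $i\ne j$ is at most $e$.

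**Step 2: The graph.** Let $V=\{0,1\}^{\mathbb F_\ell^2}$. The right vertex set $U$ consists of all subcubes of $V$ whose set of free coordinates is one of the $I_i$. Thus $|U|=|V|/256$. Each $v\in V$ is a port adjacent to the subcubes containing it. Each $u\in U$ also has a private port $u'$. There are $k_0=257|U|$ ports.

**Step 3: The laws.** Given $s$, draw independently for each $i$ a number $\theta_i\sim\lambda_s$ and a table $\omega_i:\{0,1\}^{I_i}\to\{0,1\}$ with independent Bernoulli$(\theta_i)$ entries. For $v\in V$, and for $u$ with free set $I_i$, put
$$
z_v=\bigvee_j\omega_j(v|_{I_j}),\qquad z_{u'}=\bigvee_{v\in u}\ \bigvee_{j\ne i}\omega_j(v|_{I_j}).
$$
Each port reads at most $q^{1/4}$ entries of each table. Fewer than $t$ ports therefore read at most $\sqrt q/8$ entries of each table, and the two laws agree to order $t$.

**Step 4: The gap.** A table is nonzero with probability $\int\phi\,d\lambda_s$. Match $u$ to $u'$ when $z_{u'}=1$. Otherwise, if $u$ has free set $I_i$ and $\omega_i\not\equiv0$, match it to some $v\in u$ with $\omega_i(v|_{I_i})=1$. In the latter case $i$ is the only table that marks $v$, so $v$ determines $u$. This is therefore a matching, and $\mathbb E_1F\ge|U|\int\phi\,d\lambda_1$.

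Conversely, $u$ can receive flow only if $\omega_i\not\equiv0$ or $z_{u'}=1$. The second event has probability at most $\sum_{j\ne i}2^{|I_i\cap I_j|}/q$, whose average over $u$ is at most $e/256$. Hence
$$
\mathbb E_1F-\mathbb E_0F\ge\Big(\frac1{40}-\frac e{256}\Big)|U|\ge6\gamma k_0 .
$$

**Step 5: Concentration.** The gate is the disjoint union of $J_0$ independent copies, where $J_0$ is a large absolute multiple of $1/\gamma$. For this union, choose an integer $F_0$ between $\mathbb E_0F+2\gamma k$ and $\mathbb E_1F-3\gamma k$. Hoeffding's inequality gives the stated probabilities. The pairs of laws that agree to order $t$ form a rational polytope and the required inequalities are strict, so the laws can be taken rational. ∎

**Definition D.3 (Circuit).** A *circuit of depth $D$* has leaves at level $0$ and gates at levels $1,\dots,D$.

A gate of *scale* $w$ has ports and right vertices of capacity $w$, with its edges directed from the ports. Each right vertex has arcs to a *drain* of capacity $F_0w$ and an *outlet* of capacity $\gamma kw$. A leaf is a single node, regarded as its own outlet.

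A *wire* is a node with one arc from an outlet and one arc to a port on the next level. The wires entering a port have the same total capacity as the port. The wires leaving an outlet below level $D$ have the same total capacity as the outlet.

Every leaf and gate has a label in $\{0,1\}$, and every gate has a word $z\in\{0,1\}^k$. Wires into port $i$ come from leaves or gates with label $z_i$. The entries are the leaves with label $1$.

All leaves are *sound*. A gate of scale $w$ is *sound* if its word is typical for its label and its incoming wires from unsound gates have total capacity at most $\gamma kw$.

For $j\le D$, let $A_j$ be the maximum flow into the drains of levels at most $j$. Let $A_{D+1}$ be the maximum flow into all drains and the outlets of level $D$.

**Lemma D.4.** *The difference $A_{D+1}-A_D$ is at least the total outlet capacity of the sound level-$D$ gates with label $1$. It is at most the total outlet capacity of the level-$D$ gates that are unsound or have label $1$.*

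*Proof.* Add the groups of exits in order, augmenting to a maximum flow each time. Augmentation never decreases the flow into an exit, so the final flow attains $A_1,\dots,A_{D+1}$ simultaneously. Its top outlets carry $A_{D+1}-A_D$ in total. We prove two claims by induction on the level. Both are clear for leaves.

*A sound gate with label $0$ has an empty outlet.* Wires from sound predecessors with label $0$ are empty, so its throughput is at most $w(F(z)+\gamma k)\le wF_0$. If its outlet carried flow, its drain would be unsaturated. Diverting some of that flow to the drain, and deleting it downstream, would exceed $A_j$ at the gate's level $j$.

*An unsaturated outlet of a sound gate with label $1$ can be reached by an augmenting path from the entries.* The gate's throughput is below $w(F_0+\gamma k)$. Let $x_i$ be the flow at port $i$. Let $\bar x_i$ be $x_i$ plus the unused capacity of its wires from sound predecessors with label $1$. Then $\sum_i(wz_i-\bar x_i)_+\le\gamma kw$, so the supplies $\bar x$ permit a throughput of at least $w(F(z)-\gamma k)\ge w(F_0+\gamma k)$. Hence the bipartite graph has an augmenting path starting at a port with $\bar x_i>x_i$. That port has an unsaturated wire from a sound predecessor with label $1$, whose outlet is then unsaturated. Induction extends the path back to an entry.

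By maximality, the top outlets of sound gates with label $1$ are saturated. Both bounds follow. ∎

Let $p_i$ be the common mean of $z_i$ under $\mathcal D_0$ and $\mathcal D_1$. Consider a finite tree whose vertices have levels in $\{0,\dots,D\}$, with neighbors on consecutive levels. Each vertex below level $D$ also has an *index* $i\in\{1,\dots,k\}$.

Given $s_*\in\{0,1\}$, we define the *tree process*. A vertex at level $D$ has label $s_*$, and a vertex of index $i$ has a Bernoulli$(p_i)$ label. A vertex of positive level and label $s$ has a word $z\sim\mathcal D_s$. The *bit* of an edge is the label of its lower end. It must equal the coordinate $z_i$ of the upper end, where $i$ is the index of the lower end. Both ends give this bit the same law, so we can glue the vertex laws, making the two sides of each edge independent given its bit.

**Lemma D.5.** *If the tree has fewer than $t^D$ vertices of level $0$, the joint law of their labels does not depend on $s_*$.*

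*Proof.* Allow each top vertex its own prescribed label. Call one side of an edge between levels $j$ and $j+1$ a *small branch* if it has fewer than $t^j$ vertices of level $0$. We claim that the level-$0$ labels in a small branch are independent of the edge's bit. We induct on the size of the branch. The case $j=0$ is trivial.

If the branch starts at the upper end, all its sub-branches are small, and the claim follows from conditional independence. If it starts at the lower end, its upward sub-branches are small and fewer than $t$ of its downward ones fail to be small. The latter depend on fewer than $t$ coordinates of its word, whose law is the same for both labels. This proves the claim.

Now change the top labels one at a time. Fewer than $t$ branches at the changed vertex fail to be small, so the same reasoning shows that the law is unchanged. ∎

## E Hard Networks

**Proposition E.1.** *For every $D\ge1$ there is a $dC^D$-embedded $(T,\gamma^{4D})$-hard network with $T\ge2^{c\sqrt d\,D}$.*

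*Proof.* Use Lemma D.2 with the largest power of two $\ell$ such that $16\ell^2\le d$. Then $k\le2^d$. Arrange gates on the complete $k$-ary tree of depth $D$, with scale $(\gamma k)^{j-1}$ at level $j$. Make every leaf an entry, and let the arc to its wire be a switch representing its label. The mass is at most $k^D+4k^D\sum_{j\ge1}\gamma^{j-1}\le6k^D$.

Draw the labels from the tree process. By Lemma D.5, the two laws of the switches agree to order $T=t^D$.

Given its label, a gate is unsound with probability at most $\gamma/2$. Indeed, its children are independent given its word, so induction and Hoeffding's inequality bound this probability by $\gamma/4+e^{-\gamma^2k/2}$. By Lemma D.4, the two means of $A_{D+1}-A_D$ differ by at least $(1-\gamma)(\gamma k)^D$. One of $A_D,A_{D+1}$ has at least half this gap, and we choose the exits accordingly. The resulting gap is at least $\gamma^D\mathfrak m/13\ge\gamma^{4D}\mathfrak m$.

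For the embedding, use seven classes: leaves, wires, the two kinds of ports, right vertices, drains and outlets. Apply Lemma C.2 as if each port in $V$ were adjacent to all right vertices of its own copy of the graph. Then, for a port $v\in V$ and a subcube $u$, subtract the number of fixed coordinates of $u$ on which $v$ disagrees. This count is an inner product in $2\ell^2\le d/8$ further coordinates. ∎

The exponent $\sqrt d$ arises because the tree has $k^D$ leaves and $\log k\approx\ell^2$. We now replace the tree by a graph whose size is polynomial in $t^D$.

A random *$n$-lift* of a graph replaces each vertex by $n$ copies and each edge by an independent uniform perfect matching. Below, graphs are simple and properly vertex-colored. We write $\hom$ and $\operatorname{inj}$ for the numbers of color-preserving homomorphisms and injective homomorphisms.

**Lemma E.2 (Random lifts).** *Let $G_0,G_1$ have the same colored vertex set, with $\hom(H,G_0)=\hom(H,G_1)$ for all colored trees $H$ with at most $\tau$ edges, where $\tau\ge36$. Put $n_1=\tau^5$ and $N_0=n_1^3$.*

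*On $N_0$ copies of the vertex set, let $\mathcal G$ be the class of graphs isomorphic to a disjoint union of lifts of $G_0$ or $G_1$ and isolated vertices. Let $\mathbf G_s$ be the union of $n_1$ independent random $n_1^2$-lifts of $G_s$, with each color class randomly permuted.*

*If a polynomial $P$ of degree at most $\tau$ in the adjacency indicators satisfies $|P|\le1$ on $\mathcal G$, then $|\mathbb EP(\mathbf G_1)-\mathbb EP(\mathbf G_0)|\le C/\tau$.*

*Proof.* **Step 1: Symmetrization.** Average $P$ over color-preserving permutations. It becomes a linear combination of injective counts of graphs with at most $\tau$ edges and no isolated vertices. Inclusion–exclusion over vertex identifications expresses these through products of injective counts of connected graphs. For a tree, substitute repeatedly $\operatorname{inj}(H,\cdot)=\hom(H,\cdot)-\sum\operatorname{inj}(H',\cdot)$, where the sum runs over proper quotients.

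Thus $P$ is a polynomial in *tree variables* $\hom(H,\cdot)$ and *cyclic variables* $\operatorname{inj}(H,\cdot)$, the latter for connected $H$ containing a cycle. Each monomial involves at most $\tau$ edges. All variables are additive over disjoint unions.

**Step 2: Dependence on the lift size.** Let $E_s(J,n)$ be the mean of $P$ on $J$ independent $n$-lifts of $G_s$, where $n\ge\tau$. Each tree variable equals $Jn\hom(H,G_s)$ deterministically.

Expand a nonempty product of cyclic variables according to which factors lie in the same lift and how their images overlap. With $(n)_a$ denoting a falling factorial, its mean is a sum of terms
$$
(J)_j\ \frac{\prod_v(n)_{a_v}}{\prod_e(n)_{b_e}},\qquad 1\le j\le\tau .
$$
Here $a_v$ and $b_e$ count the vertices and edges used in each fiber of each of the $j$ lifts. Every component of the image contains a cycle, so $\sum a_v\le\sum b_e\le\tau$.

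Use this formula to define $E_s$ for real $J$, and put $\Omega(x)=\prod_{i<\tau}(1-ix)^\tau$. Then
$$
\Psi_s(x)=\Omega(x)\,E_s(N_0x,1/x)
$$
is a polynomial of degree at most $3\tau^2$. Every monomial with a cyclic variable vanishes at $x=0$, because $(N_0x)_j$ does. The tree variables agree for the two graphs, so $\Psi_0(0)=\Psi_1(0)$.

**Step 3: Interpolation.** Fix an integer $n\in[n_1,n_1^2]$. The polynomial $E_s(\cdot,n)$ has degree at most $\tau$. It is bounded by $1$ at the integers of $[0,N_0/n]$, an interval of length at least $n_1$. Markov's inequality bounds it by $2$ on the whole interval, so $|\Psi_s(1/n)|\le2$.

Every point of $[0,1/n_1]$ is within $n_1^{-2}$ of one of these points $1/n$. On that interval Markov's inequality gives $\|\Psi_s\|_\infty\le2+18\|\Psi_s\|_\infty/\tau$. Hence $\|\Psi_s\|_\infty\le4$ and $|\Psi_s(n_1^{-2})-\Psi_s(0)|\le72/\tau$. Finally, $\Psi_s(n_1^{-2})=\Omega(n_1^{-2})\,\mathbb EP(\mathbf G_s)$ and $\Omega(n_1^{-2})=1-O(\tau^{-7})$. ∎

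**Proposition E.3.** *For all $D$ sufficiently large in terms of $d$, there is a $dC^D$-embedded $(T,\gamma^{4D})$-hard network with $T\ge2^{cdD}$.*

*Proof.* Use Lemma D.2 with $d\le\ell<2d$, so that $2^{d/8}\le t\le2^{d/2}$. Put
$$
T=\lfloor t^{D/3}\rfloor,\qquad\tau=T^2<t^D,\qquad N_0=\tau^{15},\qquad\Gamma=\gamma^{4D}.
$$
Since $d\ge d_0$, we have $T\ge1/\Gamma$.

**Step 1: Two base graphs.** For $s_*\in\{0,1\}$, the graph $G_{s_*}$ has $n_j=n_D\gamma^{j-D}$ vertices at level $j$. The *type* of a vertex consists of its index, label and word, where applicable. Indices are equally frequent. Within an index, and at the top level, labels and words occur in the proportions of the tree process.

Join a lower type $(i,s,z)$ to each type on the next level whose word $z'$ has $z'_i=s$. Use a biregular graph in which each upper vertex has $W\mathcal D_s(z)$ neighbors, omitting the factor $\mathcal D_s(z)$ at level $0$. Counting edges shows that each lower vertex then has $\gamma kW$ upper neighbors. Their types are distributed as that of a uniform upper vertex conditioned on $z'_i=s$.

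Only finitely many rational proportions occur, and they do not depend on $D$. So we can fix $W$ and then $n_D$, depending only on $d$, such that all these simple graphs exist.

Color each vertex by its level and index, and at level $0$ also by its label. The two graphs have the same color class sizes. Given a colored tree, map its root to a uniform vertex of the required level and index. Extend the map by choosing uniform neighbors of the required level and index. The numbers of choices do not depend on the types or on $s_*$, and the types follow the tree process. By Lemma D.5, the hypothesis of Lemma E.2 holds.

**Step 2: The flow gap.** A lift of $G_{s_*}$ defines a circuit with gates of scale $W$ and one unit wire per edge. The wire enters the port given by the index of its lower end. At each port, less than a fraction $\gamma/4$ of the wires come from atypical gates. By induction, every typical gate is sound.

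Lemma D.4 now shows that for one choice $A\in\{A_D,A_{D+1}\}$,
$$
|\mathbb EA(\mathbf G_1)-\mathbb EA(\mathbf G_0)|\ge N_0/3 .
$$

**Step 3: Hiding the wires in switches.** Keep the leaves, gates, entries and chosen exits, all of which are determined by the colors. Give every port and outlet a distinct row in $\{0,1\}^h$, where $2^h\le C_dN_0\gamma^{-D}$. Thus $h\le C_dD$.

A *router* has unit-capacity nodes $(i,x)$ for $0\le i\le2h$ and $x\in\{0,1\}^h$. It has an arc $(i-1,x)\to(i,x')$ whenever $x$ and $x'$ agree outside coordinate $i$ modulo $h$. Take $Z=\gamma^{-2D}$ routers. In each, join the outlet with row $x$ to $(0,x)$, and join $(2h,x)$ to the port with row $x$.

Subdivide every arc of the whole construction by two new nodes, each with the smaller of the two end capacities. The switches are the middle pieces of the arcs that touch a router node. For large $D$, this network has mass
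$$
\mathfrak m\le C_dZh2^h\le N_0/(12\Gamma)\le T^{31}.
$$
Lemma C.2 applies with three classes, namely the old nodes and the two kinds of new ones. So the network is $dC^D$-embedded.

Given $G\in\mathcal G$, let each edge independently choose a uniform router and a uniform row in layer $h$. This determines a path from its outlet to its port. Let $z(G)$ turn on exactly the switches on these paths.

A node in layer $i\le h$ can be reached from $2^i$ rows. Each row starts at most $kW$ paths, and each of these visits the node with probability $2^{-i}/Z$. The expected load of the node is thus at most $kW/Z$. Counting destinations gives the same bound for $i\ge h$.

Let $X$ be the number of paths that share a router node with another path. For large $D$,
$$
\mathbb EX\le|E(G)|\,(2h+1)\,kW/Z\le N_0/24 .
$$
For $G=\mathbf G_s$, delete these wires from the circuit and delete their first router nodes from the network. Each deletion process lowers the corresponding maximum flow by at most $X$, and the two resulting values are equal. Hence $|\Phi(z(G))-A(G)|\le X$, and
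$$
|\mathbb E\Phi(z(\mathbf G_1))-\mathbb E\Phi(z(\mathbf G_0))|\ge N_0/4\ge3\Gamma\mathfrak m.\tag{5}
$$

**Step 4: Hardness.** Suppose the network is not $(T,\Gamma)$-hard. Linear programming duality gives a polynomial $p$ of degree less than $T$ with $|p-\Phi/\mathfrak m|\le\Gamma/2$ on $\{0,1\}^N$. Expand it in the monomials $\prod_{e\in S}(1-z_e)$. Since $|p|\le2$, the absolute values of its coefficients sum to at most $2(2N)^T$.

For a possible edge $uv$, let $q_{uv}$ be the probability that its path meets $S$. Averaging over the routing,
$$
\mathbb E\prod_{e\in S}(1-z_e(G))=\prod_{uv}\big(1-q_{uv}\mathbf 1[uv\in G]\big).
$$
The load bound gives $\sum_{uv\in G}q_{uv}\le T$ for every $G\in\mathcal G$. By the Bonferroni inequalities, truncating this product at degree $\tau$ causes an error of at most $T^{\tau+1}/(\tau+1)!\le(e/T)^{T^2}$.

Since $N\le T^{31}$, for large $D$ we obtain a polynomial $P$ of degree at most $\tau$ in the adjacency indicators with $|P(G)-\mathbb Ep(z(G))|\le\Gamma/2$ on $\mathcal G$. In particular $|P|\le3$ there. By (5), its means on $\mathbf G_0$ and $\mathbf G_1$ differ by at least $\Gamma\ge1/T$. Lemma E.2 bounds this difference by $C/T^2$, a contradiction. ∎

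## F Proofs of the Main Theorems

For the networks of Appendix E, the hypothesis of Proposition C.3 follows from $\kappa\ge d^{C_1}C_1^D$, with an absolute constant $C_1\ge2$. This holds when $\kappa\ge d^{2C_1}$ and
$$
D=\Big\lfloor\frac{\log\kappa}{2\log C_1}\Big\rfloor .
$$
For $d\ge d_0$ we have $\varepsilon^{-d}\ge d^{2C_1}$, so $\beta\ge d^{2C_1}$ suffices, and then $D\ge1$. In both constructions $T^{1/D}\to\infty$ as $d\to\infty$. Enlarging $d_0$ therefore gives
$$
\log(r+1)\ge c\,\gamma^{8D}T-C\ge\sqrt T+1 .
$$

Proposition E.1 provides $\sqrt T\ge\kappa^{c\sqrt d}$, which proves **Theorem 5.1**. When $\kappa$ is large in terms of $d$, Proposition E.3 provides $\sqrt T\ge\kappa^{cd}$. Together with Proposition A.1, this proves **Theorem 5.2**. The same inequalities with $B$ in place of $\log(r+1)$ prove **Corollary 5.4**.

For **Corollary 5.3**, apply Proposition C.3 to nearly optimal couplings with $\beta=\kappa=1/\varepsilon$. Proposition E.3 gives the lower bound. For the upper bound, $S_\beta(\mu,\nu)$ is $C_d(\log\beta)/\beta$-optimal for $\beta\ge2$ (Genevay et al., 2019, Theorem 1). Take $\beta=\varepsilon^{-2}$ in Proposition A.1. ∎
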